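\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\LPO}{\mathrm{LPO}}
\newcommand{\QPO}{\mathrm{QPO}}
\newcommand{\GPO}{\mathrm{GPO}}
\newcommand{\RPO}{\mathrm{RPO}}
\title{Asymptotically Optimal FIFO Policies for Packets with Heterogeneous Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study throughput maximization in a single-core FIFO buffer of size $B$ whose packets need
between $1$ and $k$ processing cycles. Kogan et al.\ proved that their Lazy-Push-Out policy is
$(\ln k+3+o(1))$-competitive for large $B$. We improve this guarantee and determine the optimal
competitive ratios up to a factor $1+o(1)$ as both $B$ and $k$ grow. The optimal randomized ratio
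against an oblivious adversary is $\min\{\ln B,\ln\ln k\}$. The optimal deterministic ratio is
$\min\{B,\gamma\ln k/(\ln\ln k)^2\}$, where $\gamma\in[1,2]$ is explicit and equals $1$ for
$B\ge\ln^2k$. The policies that attain these ratios know $k$ and are not greedy: they may reject or
push out a packet while the buffer has room. We also show that Lazy-Push-Out itself and the plain
greedy push-out policy both have ratio $(1+o(1))\ln k/\ln\min\{B,\ln k\}$.

{\bf Keywords}: Buffer Management, FIFO Queueing, Push-Out Policies, Online Algorithms,
Randomized Algorithms, Competitive Analysis.
\end{abstract}

\section{Introduction}

The work that a network processor spends on a packet depends on the service the packet needs:
forwarding is cheap, while encryption or inspection can be expensive. When packets are processed in
First-In-First-Out (FIFO) order, an expensive packet holds up all the cheap ones behind it, and a
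bounded buffer may overflow in the meantime. The buffer manager cannot reorder the queue. It can
only choose which packets to admit and which admitted packets to give up.

Kogan, L\'opez-Ortiz, Nikolenko, Sirotkin, and Tugaryov~\cite{KLNST} model this situation by a
buffer that holds $B$ unit-sized packets, each of which declares on arrival that it needs some
number of processing cycles between $1$ and $k$. Their main theorem says that the Lazy-Push-Out
policy $\LPO$ is $(\ln k+3+o(1))$-competitive for throughput as $B\to\infty$. They ask for an upper
bound for the simpler greedy policy $\PO$, and for the gaps between their upper and lower bounds to
be closed. In this paper we answer both questions asymptotically. We then find the best ratio that
any online FIFO policy can have, which for large buffers is much smaller than that of $\LPO$.

\subsection{Our Contributions}

Unless stated otherwise, asymptotic notation refers to $\min\{B,k\}\to\infty$, with no relation
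assumed between $B$ and $k$. Put
\[
\ell=\ln\ln k,\qquad
\beta=\min\Bigl\{2,\max\Bigl\{1,\frac{\ln B}{\ell}\Bigr\}\Bigr\},\qquad
\gamma=\frac1{1-\frac12(2-\beta)^2}.
\]
Thus $\gamma=2$ for $B\le\ln k$ and $\gamma=1$ for $B\ge\ln^2k$. For a single core we prove the
following competitive ratios. Each is both an upper and a lower bound, up to a factor $1+o(1)$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}|@{\quad}c@{\quad}|@{\quad}l}
Policy & Ratio & Theorems\\\hline
$\PO$ and $\LPO$ & $\ln k/\ln\min\{B,\ln k\}$ & \ref{thm:greedy-lb}, \ref{thm:greedy-ub}\\
best deterministic FIFO policy & $\min\{B,\ \gamma\ln k/(\ln\ln k)^2\}$ &
  \ref{thm:det-lb}, \ref{thm:det-ub}\\
best randomized FIFO policy (oblivious adversary) & $\min\{\ln B,\ \ln\ln k\}$ &
  \ref{thm:rand-lb}, \ref{thm:rand-ub}
\end{tabular}
\end{center}

The first line (Section~\ref{sec:greedy}) sharpens the main theorem of~\cite{KLNST} with no change
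to the algorithm. The other two lines need new policies. These know $k$ and deliberately keep the
queue short, so they may reject or push out a packet when the buffer is not full. The deterministic
policy $\GPO$ (Section~\ref{sec:det}) starts with a small part of the buffer and enlarges that part
slowly, in proportion to the packets it loses by push-out. The randomized policy $\RPO$
(Section~\ref{sec:rand}) chooses at random, once, how much of the buffer to use. Its ratio is at
most $\ln\min\{B,\log_2k+3\}+7$ for all $B$ and $k$, which is below $\ln k+3$ whenever $k\ge1024$.
The guarantee for $\GPO$, in contrast, is only asymptotic.

The upper bounds hold against an offline algorithm that may process packets in any order. The two
general lower bounds hold against an offline algorithm that respects FIFO order, even if the online
policy may drop stored packets at any time. In particular, no policy that processes packets in FIFO
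order has a ratio bounded independently of $B$ and $k$. The lower bounds are proved in the Appendix.

\subsection{Related Work}

Buffer management with heterogeneous processing was introduced by Keslassy et al.~\cite{KKSS}, who
showed that a push-out policy giving priority to the least residual work is optimal when the order
of processing is free. The closest work to ours is~\cite{KLNST}, together with its journal
version~\cite{KLNS}. Besides the upper bound for $\LPO$, \cite{KLNST} shows that the greedy
non-push-out policy has ratio $k$, and gives lower bounds of about $2$ and of
$\lfloor\log_Bk\rfloor+1-O(1/B)$ for the two policies $\PO$ and $\LPO$. To our knowledge, the best
upper bound for large buffers has remained $\ln k+O(1)$, and no superconstant lower bound was known
for arbitrary FIFO policies. We borrow from~\cite{KLNST} the accounting by iterations, the use of
rapidly decreasing requirements in lower bounds, and the suggestion of a non-greedy policy that
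imitates $\LPO$ without delaying transmissions.

Kogan et al.~\cite{Semi} study Semi-FIFO policies, which transmit in arrival order but may process
in any order. Our lower bounds do not apply to that larger class. Packets of different lengths are
treated in~\cite{Size}, and Goldwasser~\cite{Gold} surveys models in which packets have different
values and equal work.

Several of our ideas have relatives in online scheduling. Choosing one scale at random is the
``classify and randomly select'' method~\cite{ABFR,LT}. Applied to the requirements, it naturally
loses a factor $\log k$; we apply it to the queue length. Canetti and Irani~\cite{CI} proved
superconstant lower bounds for randomized schedulers that may abort jobs. Recently, Borodin, He, and
Mottu~\cite{BHM} used nested jobs of decreasing length to bound deterministic throughput with
deadlines and revocation, and Zhou and Li~\cite{ZL} analyzed a replace-the-longest rule for jobs with
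equal slack by counting the jobs below a threshold. Our proofs use no result from these papers.

\subsection{Model Description}

We use the single-core model of~\cite{KLNST}. The input is a finite sequence of packets. A packet $p$
has an arrival slot $a(p)$ and a \emph{requirement} $r(p)\in\{1,\dots,k\}$, revealed on arrival. Its
\emph{residual} is the number of cycles it still needs. The buffer stores at most $B$ packets, in
order of arrival. A time slot has three phases:
\begin{enumerate}
\item[(i)] packets arrive one by one, and each is rejected or appended to the queue;
\item[(ii)] at most one stored packet receives one cycle;
\item[(iii)] a packet whose residual has reached $0$ is transmitted.
\end{enumerate}
We call (ii) and (iii) together the \emph{processing step}. An \emph{event} is a single arrival or a
processing step. An arriving packet $p$ \emph{pushes out} a stored packet if that packet is dropped
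and $p$ is appended to the queue. A policy is \emph{greedy} if it accepts without push-out whenever
the buffer has room.

Our new policies process only the head-of-line (HOL) packet and lose stored packets only by
push-out. The lower bounds cover a wider class, which also contains $\LPO$. A \emph{FIFO policy} may
idle and may drop any packets at any time, but it gives a cycle to a packet only if all stored
packets ahead of it have residual $1$.

We write $\ALG(\sigma)$ for the number of packets that $\ALG$ transmits on input $\sigma$. Let $\OPT$
be the best offline algorithm that processes only HOL packets, and let $\OPT^*$ be the best offline
algorithm with buffer size $B$ and no restriction on order. A policy is \emph{$c$-competitive} if
$\OPT(\sigma)\le c\,\mathbb E[\ALG(\sigma)]+c_0$ for every fixed $\sigma$, where $c_0$ may depend on
$B$ and $k$. All our upper bound theorems hold with $\OPT^*$ in place of $\OPT$ and with $c_0=0$.

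\subsection{Proposed Algorithms}

The \emph{largest packet} is the first stored packet of maximal residual. The \emph{push-out rule}
handles an arriving packet $p$ as follows: if $r(p)$ is smaller than the residual of the largest
packet, then $p$ pushes that packet out, and otherwise $p$ is rejected.

The policies $\PO$ and $\LPO$ of~\cite{KLNST} are greedy and apply the push-out rule when the buffer
is full. $\PO$ processes the HOL packet. $\LPO$ operates in iterations. In a \emph{working slot} it
processes the first packet with residual greater than $1$. When all stored packets, say $m\ge1$ of
them, have residual $1$, it transmits these packets in $m$ \emph{draining slots}, and the iteration
ends. Admission continues during the draining slots.

\paragraph{Quota Push-Out.} For $1\le b\le B$, the policy $\QPO_b$ processes the HOL packet and
operates in iterations. It accepts the first $b$ arrivals of an iteration and applies the push-out
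rule to all later ones. The iteration ends with the slot of its $b$-th transmission. The buffer is
then empty, and a new iteration starts in the next slot. The last iteration never ends; it has fewer
than $b$ arrivals, all of which are transmitted.

\paragraph{Randomized Push-Out.} Let $\kappa=\log_2k+3$ and $g=\max\{1,\lfloor B/\kappa\rfloor\}$.
Form a list containing $\QPO_B$ with weight $2$, $\QPO_g$ with weight $3$, and $\QPO_{hg}$ with
weight $1/h$ for every integer $h\ge1$ with $hg<B$. The policy $\RPO$ picks one entry with
probability proportional to its weight and runs it on the whole input.

\paragraph{Growing Push-Out.} The policy $\GPO$ is defined for sufficiently large $k$ and
$B\ge\ln k/\ell^2$. Its parameters are
\begin{equation}\label{eq:par}
\lambda(x)=\frac{\min\{x,\ln k\}}{\ell^3},\quad
b=\Bigl\lceil4\ell^3\max\Bigl\{1,\frac B{\ln k}\Bigr\}\Bigr\rceil,\quad
\Phi=\int_b^{B/2}\frac{\ln\lambda(x/2)}{x}\,dx,\quad
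R=\Bigl\lceil\frac{\ln k}{\Phi}\Bigr\rceil .
\end{equation}
For large $k$ we have $b<B/2$, and $\lambda(x)\ge2$ for all $x\ge b/2$. The policy processes the HOL
packet whenever there is one, and it repeats the iteration shown in Algorithm~\ref{alg:gpo}. After
the first $b$ arrivals it admits only packets whose requirement is at most a falling threshold
$\theta$. Every $R$ push-outs entitle it to one more admission without push-out.

\begin{algorithm}[t]
\caption{$\GPO$: one iteration, starting with an empty buffer}\label{alg:gpo}
\begin{algorithmic}[1]
\State accept the next $b$ arrivals, processing HOL packets in the meantime
\State $q\gets b$; $z\gets b$; $\theta\gets k$
\While{the buffer is not empty}
  \While{all stored packets have residual at most $\theta$}
    \State $\theta\gets\theta/\lambda(z)$ \Comment{a new level begins}
  \EndWhile
  \If{the next event is a processing step} process the HOL packet
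  \ElsIf{the arriving packet $p$ has $r(p)>\theta$} reject $p$
  \ElsIf{$z=q+1$} accept $p$; $q\gets q+1$
  \Else{} let $p$ push out the largest packet; $z\gets z+1/R$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Competitiveness of Greedy Push-Out Policies}\label{sec:greedy}

\subsection{Lower Bound}

The bound $\lfloor\log_Bk\rfloor+1-O(1/B)$ of~\cite{KLNST} becomes trivial for large buffers. The
next theorem shows that enlarging the buffer beyond $\ln k$ does not help these two policies.

\begin{theorem}\label{thm:greedy-lb}
The competitive ratios of $\PO$ and $\LPO$ are at least $(1-o(1))\ln k/\ln\min\{B,\ln k\}$.
\end{theorem}

\subsection{Upper Bound for $\PO$ and $\LPO$}

\begin{theorem}\label{thm:greedy-ub}
Let $B,k\ge1$, let $\lambda>1$ be real, and put $L=\lfloor\log_\lambda k\rfloor+1$. Then $\PO$ and
$\LPO$ are $\bigl(L+\lambda(1+L/B)+4\bigr)$-competitive. In particular, their ratios are at most
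$(1+o(1))\ln k/\ln\min\{B,\ln k\}$.
\end{theorem}

The idea is to separate two kinds of arrivals. Those that are much cheaper than the stored packets
are few, because they soon replace the contents of the buffer. The others take so long to process
that $\OPT^*$ cannot finish many of them. We state the second fact in a form that also applies to
$\GPO$.

For $\PO$ and $\GPO$, the \emph{active} packet is the HOL packet, and a \emph{completion} is its
transmission. For $\LPO$, the active packet is the first packet with residual greater than $1$, and
a completion occurs when its residual drops to $1$. A \emph{run} is a sequence of consecutive events
that ends with a processing step, such that an active packet exists before each event and every
processing step serves the active packet.

\begin{lemma}\label{lem:heavy}
Let a run with at most $d$ completions be cut into consecutive, possibly empty, \emph{levels}
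$1,\dots,L$. Let $\theta_0>\dots>\theta_L>0$ satisfy $\theta_{i-1}\le\lambda\theta_i$, and suppose
that the active packet has residual at most $\theta_{i-1}$ before each event of level $i$. Call a
packet $p$ that arrives in level $i$ \emph{heavy} if $r(p)>\theta_i$, and \emph{light} otherwise.
Then $\OPT^*$ transmits at most $\lambda(d+L)$ heavy packets by the end of the run.
\end{lemma}

\begin{proof}
The residual of the active packet can increase only at a completion. Indeed, if the active packet is
pushed out, then it was the largest one, so its successor has no greater residual. Let level $i$
contain $d_i$ completions. They split its processing steps into at most $d_i+1$ sequences. In each
sequence the active residual is a strictly decreasing positive integer bounded by $\theta_{i-1}$.
So level $i$ has at most $(d_i+1)\theta_{i-1}$ processing steps.

Give $\OPT^*$ a credit of $1/r(p)$ for each cycle it spends on a heavy packet $p$. The thresholds
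decrease, so a step of level $i$ earns less than $1/\theta_i$. The total credit is at most
$\sum_i\lambda(d_i+1)\le\lambda(d+L)$, and each heavy packet transmitted in the run has earned $1$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:greedy-ub}]
Call an arrival \emph{free} if the online buffer has room for it, and \emph{congested} otherwise.
A push-out preserves the occupancy, so the number of free arrivals equals the online throughput. It
remains to count the congested arrivals that $\OPT^*$ transmits. Put $\theta_i=k/\lambda^i$, so that
$\theta_L<1$.

\emph{1. The policy $\PO$.} Open a \emph{window} whenever the buffer becomes full and no window is
open, and close it at the $B$-th subsequent transmission. Windows are disjoint runs, and they contain
all congested arrivals. After $d<B$ transmissions in a window, at least $B-d$ packets are stored.
Call the first $B-d$ of them the \emph{front}, and let $M$ be the maximal residual in the front. A
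packet joins the front only when a member of the front is pushed out, and that member is then the
largest packet in the whole buffer. Hence $M$ never increases in the window. Assign an event to
level $i$ if $\theta_i<M\le\theta_{i-1}$ just before it.

Consider the number of stored packets with residual greater than $\theta_i$ during level $i$. It is
at most $B$ initially, only free arrivals increase it, and each light congested arrival decreases it
by one. The window has at most $B$ free arrivals, since it starts with a full buffer and has $B$
transmissions. So it has at most $BL+B$ light congested arrivals. Of its heavy arrivals, $\OPT^*$
transmits at most $\lambda(B+L)$ in the window, by Lemma~\ref{lem:heavy}, and at most $B$ afterwards.
As $\PO$ transmits $B$ packets per window, its ratio is at most $L+\lambda(1+L/B)+3$, free arrivals
included.

\emph{2. The policy $\LPO$.} Consider an iteration that has a congested arrival. Let $\LPO$ transmit
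$m$ packets in it and $m'$ packets in the next iteration ($m'=0$ if there is none). The buffer is
full at some moment, so at least $B-m$ packets remain at the end of the iteration, and $m+m'\ge B$.
Of the congested arrivals of this iteration, $\OPT^*$ transmits at most $m$ in the draining slots and
at most $B\le m+m'$ after them.

Suppose it transmits some of them in the working slots. Then the buffer is full at some moment of a
working slot and stays full until draining starts, so $m=B$. The events from the first such moment
to the end of the last working slot form a run. It has at most $B$ completions, because a packet of
residual $1$ is never pushed out. The maximal residual $M$ in the buffer does not increase in this
run, and we define levels by $M$ as before. There are no free arrivals in the run, so there are at
most $BL$ light ones. By Lemma~\ref{lem:heavy}, the working slots contribute at most
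$BL+\lambda(B+L)$ packets. Summing over iterations and adding the free arrivals gives the ratio
$L+\lambda(1+L/B)+4$.

Finally, let $\mu=\min\{B,\ln k\}$ and $\lambda=\mu/\ln^2\mu$. Then $L=(1+o(1))\ln k/\ln\mu$,
$\lambda=o(L)$, and $\lambda=o(B)$.
\qed
\end{proof}

\section{Competitiveness of Deterministic Policies}\label{sec:det}

The constant $\gamma$ enters both bounds of this section through the function
\[
F(v,w)=\int_{\max\{0,v-w\}}^{v}\min\{u,w\}\,du ,
\]
which is nondecreasing in $w$. It equals $v^2/2$ for $v\le w$, it equals $w^2-\frac12(2w-v)^2$ for
$w\le v\le2w$, and it equals $w^2$ for $v\ge2w$. Consequently,
\begin{equation}\label{eq:F}
F(\ln B,\ell)\le\frac{\ell^2}{\gamma}\ \text{ for all }B,\qquad
F(\ln B,\ell)=\frac{\ell^2}{\gamma}-O(\ell\ln\ell)\ \text{ for }B\ge\frac{\ln k}{\ell^2}.
\end{equation}

\subsection{Lower Bound}

\begin{theorem}\label{thm:det-lb}
Every deterministic online FIFO policy has competitive ratio at least
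$(1-o(1))\min\{B,\gamma\ln k/\ell^2\}$.
\end{theorem}

The adversary releases cheaper and cheaper packets and threatens to stop at any moment. This forces
the policy to keep a growing queue, whose head is always too expensive to finish quickly.

\subsection{Upper Bound for $\GPO$}

\begin{theorem}\label{thm:det-ub}
\begin{enumerate}
\item[(1)] $\QPO_1$ is $B$-competitive for all $B$ and $k$.
\item[(2)] For sufficiently large $k$ and all $B\ge\ln k/\ell^2$, $\GPO$ never stores more than $B$
packets and is $\bigl(\gamma+O(\ln\ell/\ell)\bigr)\ln k/\ell^2$-competitive.
\end{enumerate}
Hence one of the two policies is $(1+o(1))\min\{B,\gamma\ln k/\ell^2\}$-competitive.
\end{theorem}

We analyze $\GPO$ as if its buffer were unbounded and show that it does not need more than $B$
places. Fix an iteration that gets past line~1. The remaining events of the iteration form a run,
and line~5 cuts this run into levels $1,\dots,L$. Let $z_i$ be the value of $z$ when level $i$
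begins, so that $z_1=b$. Put $\theta_0=k$ and $\theta_i=\theta_{i-1}/\lambda(z_i)$. Before each event
of level $i$, the maximal residual lies in $(\theta_i,\theta_{i-1}]$. The rejected packets are
exactly the heavy ones.

The variable $q$ counts the admissions without push-out, so it bounds the occupancy. The number of
push-outs is $R(z-b)$. Since $z$ is a multiple of $1/R$, lines~10 and~11 maintain $q\le z\le q+1$.

\begin{lemma}\label{lem:space}
We have $L\le1+\log_2k$, and $z\le B$ throughout the iteration.
\end{lemma}

\begin{proof}
When level $i$ begins, at most $z_i$ packets are stored. During this level no packet with requirement
above $\theta_i$ is admitted, and each push-out removes a packet with residual above $\theta_i$. So
the level has at most $z_i$ push-outs, and $z\le(1+1/R)z_i\le2z_i$ up to its end. In particular,
$R\ln(z_{i+1}/z_i)\le1$ for $i<L$.

Level $L$ begins with a nonempty buffer whose residuals are at most $\theta_{L-1}$, so
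$\theta_{L-1}\ge1$. As $\lambda(z_i)\ge2$, the bound on $L$ follows. Moreover,
$\lambda(z_i)\ge\lambda(x/2)$ for $x\le z_{i+1}$, and therefore
\[
R\Phi\ \ge\ \ln k\ \ge\ \sum_{i<L}\ln\lambda(z_i)\ \ge\
R\sum_{i<L}\int_{z_i}^{z_{i+1}}\frac{\ln\lambda(z_i)}{x}\,dx\ \ge\
R\int_b^{z_L}\frac{\ln\lambda(x/2)}{x}\,dx .
\]
The last integrand is positive, so the definition of $\Phi$ gives $z_L\le B/2$. Thus
$z\le2z_L\le B$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:det-ub}]
(1) Consider an iteration of $\QPO_1$ that ends in slot $e$. After a packet $p$ arrives in it, the
single stored packet has residual at most $r(p)$, so $e\le a(p)+r(p)-1$. Hence $\OPT^*$ transmits no
arrival of this iteration before slot $e$. Those it does transmit are all in its buffer at the
processing step of slot $e$, so there are at most $B$ of them.

(2) Feasibility is Lemma~\ref{lem:space}. If an iteration never gets past line~1, then $\GPO$
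transmits all its arrivals. For any other iteration let $q$ and $z$ denote the final values. The
buffer is empty at the end, so $\GPO$ transmits exactly $q\ge b$ packets. The arrivals of the
iteration that $\OPT^*$ transmits are of three kinds.
\begin{enumerate}
\item Packets admitted by $\GPO$. There are at most $q+R(z-b)\le(R+1)q$ of them.
\item Heavy packets transmitted by the end of the iteration. By Lemma~\ref{lem:heavy} with
$\lambda=\lambda(z)$ and by Lemma~\ref{lem:space}, their number is at most
\[
\lambda(z)(q+L)\le\frac{q\ln k}{\ell^3}+\frac{(q+1)(1+\log_2k)}{\ell^3}
=O\Bigl(\frac{q\ln k}{\ell^3}\Bigr).
\]
\item Heavy packets transmitted later. There are at most $B\le b\ln k/\ell^3\le q\ln k/\ell^3$ of
them.
\end{enumerate}
So the ratio is at most $R+O(\ln k/\ell^3)$.

To estimate $R$, substitute $x=e^u$ in the integral in~\eqref{eq:par}. The integrand becomes
$\min\{u,\ell\}-O(\ln\ell)$. The limits become $\max\{0,\ln B-\ell\}+O(\ln\ell)$ and $\ln B-\ln2$,
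and they are at most $\ell$ apart. Hence $\Phi=F(\ln B,\ell)-O(\ell\ln\ell)$, which is
$\ell^2/\gamma-O(\ell\ln\ell)$ by~\eqref{eq:F}. This gives
$R=(\gamma+O(\ln\ell/\ell))\ln k/\ell^2$.
\qed
\end{proof}

\section{Competitiveness of Randomized Policies}\label{sec:rand}

\subsection{Lower Bound}

\begin{theorem}\label{thm:rand-lb}
Every randomized online FIFO policy has competitive ratio at least
$\min\{\ln B,\ \ln\ln k-4\ln\ln\ln k\}-O(1)$.
\end{theorem}

Here the adversary releases bursts with decreasing requirements and grants a random amount of time
to each. The policy has to guess how long a suffix of the burst it can finish.

\subsection{Upper Bound for $\RPO$}

\begin{theorem}\label{thm:rand-ub}
For all $B,k\ge1$, $\RPO$ is $\bigl(\ln\min\{B,\log_2k+3\}+7\bigr)$-competitive.
\end{theorem}

A \emph{$b$-block} is any set $P$ of $b$ packets of the input. Its \emph{span} is the interval of
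slots
\[
\Bigl[\ \min_{p\in P}a(p),\ \ \max_{p\in P}a(p)+\sum_{p\in P}r(p)-1\ \Bigr].
\]
This is the time needed to collect all of $P$ and then process it. We first show that $\QPO_b$ gains
$b$ packets for each member of a family of $b$-blocks with disjoint spans. We then extract such
families, for many values of $b$ at once, from the schedule of $\OPT^*$.

\begin{lemma}\label{lem:block}
For $b\le B$, the span of every $b$-block contains the last slot of an iteration of $\QPO_b$.
\end{lemma}

\begin{proof}
Let $P$ be the block and let $u$ be its last arrival slot. Consider the iteration in which the first
packet of $P$ arrives. If it ends before slot $u$, we are done. Otherwise all of $P$ arrives in it.

Describe the state of the iteration by a list of $b$ entries: the residuals of the stored packets, a
$0$ for each transmitted packet, and $\infty$ for each of the first $b$ arrivals that is still to
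come. An arrival inserts its requirement and deletes a maximal entry. Processing only decreases
entries. By induction, the $i$-th smallest entry is at most the $i$-th smallest requirement that has
arrived in the iteration, whenever the latter exists. So after the arrivals of slot $u$ the entries
sum to at most $\sum_{p\in P}r(p)$. This sum never increases, each processing step decreases it by
one, and the iteration ends when it reaches zero.
\qed
\end{proof}

\begin{lemma}\label{lem:extract}
Let $S$ be a set of packets that arrive, and are transmitted by $\OPT^*$, within an interval $I$ of
slots. Let $\nu_b$ be the maximal number of $b$-blocks whose spans are pairwise disjoint and
contained in $I$. Then, with $g$ as in the definition of $\RPO$,
\[
|S|\le B+3g\nu_g+\sum_{h\ge1}g\,\nu_{hg}.
\]
\end{lemma}

\begin{proof}
Let $T$ be the last slot of $I$. Split $S$, in order of arrival, into groups $G_1,G_2,\dots$ of $g$
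packets each, and discard the remainder of fewer than $g$ packets. Let $w_i$ be the total requirement
of $G_i$, and call its last arrival slot $\rho_i$ its \emph{release}. All packets of later groups
arrive in slot $\rho_i$ or afterwards and are processed by slot $T$. Hence
$\sum_{j>i}w_j\le T+1-\rho_i$.

\emph{Step 1: discarding a few groups.} We claim that, after discarding at most $B$ packets in total,
every kept group $G_i$ satisfies
\begin{equation}\label{eq:feas}
\sum_{j\ge i,\ G_j\text{ kept}}w_j\le T+1-\rho_i .
\end{equation}
For $g=1$ nothing has to be discarded, since $G_i$ itself arrives in slot $\rho_i$. For $g>1$, scan
the groups from last to first, and discard $G_i$ if $w_i$ exceeds the total requirement of the groups
discarded so far. For a kept $G_i$, the left side of~\eqref{eq:feas} is then at most
$\sum_{j>i}w_j$, as needed. The discarded total is at least $g$ after the first discard and more than
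doubles with each further one. Since $w_i\le gk$, at most $\log_2k+2$ groups are discarded. Together
with the remainder, this makes at most $g\kappa\le B$ packets.

\emph{Step 2: a last-in-first-out schedule.} For the analysis only, schedule the kept groups as
indivisible jobs on one processor with unlimited storage. Whenever the processor is free at the start
of a slot, it starts the released, unstarted group of largest index, if there is one. Let $\tau_i$ be
the slot in which $G_i$ starts. The last busy period begins at some release $\rho_i$ and consists of
the kept groups $G_j$ with $j\ge i$. By~\eqref{eq:feas}, the schedule ends by slot $T$.

A \emph{chain} is a sequence of kept groups with increasing indices and decreasing start slots. The
\emph{height} of $G_i$ is the maximal number of groups in a chain that begins with $G_i$. If $i<j$
and $G_i,G_j$ have equal height, then $\tau_i<\tau_j$, since otherwise $G_i$ would extend every chain
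that begins with $G_j$. As $G_i$ was started while $G_j$ was unstarted, $G_j$ had not been released.
Thus
\begin{equation}\label{eq:sep}
\tau_i<\rho_j\qquad\text{whenever $i<j$ and $G_i,G_j$ have equal height.}
\end{equation}

\emph{Step 3: counting the groups of each height.} Let $G_i$ have height $h+1\ge2$, and take a chain
$G_i,G_{i_1},\dots,G_{i_h}$. The set $G_{i_1}\cup\dots\cup G_{i_h}$ is an $hg$-block. Its packets
arrive between slots $\rho_i$ and $\rho_{i_h}\le\tau_{i_h}$, and the schedule processes all of them
in $[\tau_{i_h},\tau_i-1]$. So its span lies in $[\rho_i,\tau_i-1]\subseteq I$. By~\eqref{eq:sep},
these intervals are disjoint for different groups of height $h+1$. There are therefore at most
$\nu_{hg}$ such groups.

Now let $j_1<j_2<\cdots$ be the indices of the groups of height $1$. Each of these groups is a
$g$-block with span in $I$. The span of $G_{j_m}$ ends before $\tau_{j_{m+1}}$, while the span of
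$G_{j_{m+3}}$ starts no earlier than $\rho_{j_{m+2}}>\tau_{j_{m+1}}$. So each residue of $m$ modulo
$3$ gives a family with disjoint spans, and there are at most $3\nu_g$ groups of height $1$. Adding
up the groups of all heights and the discarded packets proves the lemma.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rand-ub}]
Fix an input $\sigma$. Let $N_b$ be the number of iterations of $\QPO_b$ that end, so that
$\QPO_b(\sigma)\ge bN_b$. Consider an iteration of $\QPO_B$ that occupies the slots $[s,e]$, and the
packets that arrive in it. $\OPT^*$ transmits at most $B$ of them in slot $e$ or later. To those it
transmits earlier we apply Lemma~\ref{lem:extract} with $I=[s,e-1]$.

By Lemma~\ref{lem:block}, for $b\le B$ the number $\nu_b$ is at most the number of iterations of
$\QPO_b$ that end in $I$. In particular $\nu_B=0$. Then $\nu_b=0$ for $b>B$ as well, since the span
of a block contains the spans of its subsets. The intervals $I$ of different iterations are disjoint,
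and $\QPO_B$ transmits all arrivals of its last iteration. Summing over iterations, we get
\[
\OPT^*(\sigma)\le2\,\QPO_B(\sigma)+3gN_g+\sum_{h:\,hg<B}gN_{hg}
\le2\,\QPO_B(\sigma)+3\,\QPO_g(\sigma)+\sum_{h:\,hg<B}\frac{\QPO_{hg}(\sigma)}h .
\]
The right side equals $W\cdot\mathbb E[\RPO(\sigma)]$, where $W\le6+\ln(B/g)$ is the total weight of
the list. It remains to note that $B/g\le\min\{B,2\kappa\}$.
\qed
\end{proof}

\begin{remark}
If an additive constant is allowed, $\RPO$ does not need to know $k$. Run it with a guess $K$,
initially $1$. When a requirement above $K$ appears, reject all arrivals until the buffer is empty,
and then start afresh with $K$ equal to the largest requirement seen. There are fewer than $k$ pauses,
and $\OPT^*$ transmits $O(kB)$ of the packets that arrive in each. Theorem~\ref{thm:rand-ub} applies
to each part of the input between pauses. So the same ratio holds with $c_0=O(k^2B)$.
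\end{remark}

\section{Conclusion}

We have found the leading terms of the competitive ratios of $\PO$ and $\LPO$, and of the best
deterministic and randomized FIFO policies, for a single core and large $B$ and $k$. For
$B\ge\ln^2k$ they are $\ln k/\ln\ln k$, $\ln k/(\ln\ln k)^2$, and $\ln\ln k$, respectively. These are
worst-case results, and we have not evaluated the new policies experimentally. Since they leave part
of the buffer unused, they may well lose to $\PO$ on ordinary traffic. The exact ratios for small $k$
and the case of several cores remain open.

\appendix
\section*{Appendix}

All packets in the constructions below have requirement at least $2$. A packet is \emph{ready} once
its residual has reached $1$, and \emph{unready} before that. The only unready packet that a FIFO
policy can process is the first one in its queue. We give the policy a \emph{credit} of $1/(r(p)-1)$
for each cycle it spends on an unready packet $p$. A packet earns at most $1$ in total, and exactly
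$1$ if it becomes ready.

Theorems~\ref{thm:greedy-lb} and~\ref{thm:det-lb} use the same input. Let $\Lambda$ and
$m_1,\dots,m_L$ be positive integers with $m_{i+1}\le2m_i$, and put
\[
s_L=2,\qquad s_{i-1}=4\min\{m_i,\Lambda\}\,s_i\quad(1\le i\le L).
\]
The \emph{staircase} starts with stair $0$, a burst of $B$ packets of requirement $s_0$. Stairs
$1,\dots,L$ follow, beginning in the same slot. Stair $i$ consists of $m_i$ consecutive periods of
$s_i$ slots, and one packet of requirement $s_i$ arrives at the start of each period.

Just before the processing step of a slot of the staircase, let $j$ be the number of periods that
have begun. Let $u$ be the number of unready packets of the staircase in the online buffer, and let
$y$ be the number of its packets that have become ready so far. Suppose the staircase is cut off at
this moment. Then the policy transmits at most $u+y$ of its packets. Given $kB$ slots without
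arrivals, $\OPT$ transmits at least $\max\{B,j\}$ of them, by taking either the burst or all the
other packets.

\begin{lemma}\label{lem:stair}
Consider a FIFO policy and a slot $t$ of the staircase. Suppose that in every earlier slot of the
staircase we had $u>m_i$, where $i\ge1$ is the stair of that slot. Then $y\le j/\Lambda$ in slot $t$.
\end{lemma}

\begin{proof}
Whenever $u>m_i$ in stair $i$, an unready packet of an earlier stair is stored, so no packet of stair
$i$ can be processed. Thus, before slot $t$, the packets of a stair are processed only during later
stairs. Consider the packets of stair $i-1$, where $1\le i\le L$.

Suppose that $m_i\le\Lambda$. Since $m_{l+1}s_{l+1}\le m_ls_l/2$ for all $l$, stairs $i,\dots,L$ last
fewer than $2m_is_i=s_{i-1}/2\le s_{i-1}-1$ slots in total. So none of these packets is ready.

If $m_i>\Lambda$, then $s_{i-1}-1\ge\Lambda s_l$ for all $l\ge i$. Hence a period of any stair earns
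at most $1/\Lambda$ on all packets of this second kind together. At most $j/\Lambda$ of them are
therefore ready.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:greedy-lb}]
Fix $\varepsilon\in(0,1)$. Take $m_i=m=\lfloor(1-\varepsilon)B\rfloor$ for all $i$,
$\Lambda=\lceil(\ln k)/\varepsilon\rceil$, and $L=\lfloor\ln(k/2)/\ln(4\min\{m,\Lambda\})\rfloor$.
Then $s_0\le k$ and $L\le\varepsilon\Lambda$.

Starting from an empty buffer, $\PO$ and $\LPO$ accept the whole burst. From then on $u+y\ge B$,
since a push-out replaces one unready packet by another. We have $u>m$ in every slot, by induction:
Lemma~\ref{lem:stair} gives $y\le Lm/\Lambda<\varepsilon B$, and so $u>(1-\varepsilon)B\ge m$. In the
slot of the last arrival, $u+y\le(1+\varepsilon)B$ and $j=Lm$. We wait until the buffers are empty
and repeat the construction, which makes any additive constant irrelevant. The ratio is thus at least
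\[
\frac{Lm}{(1+\varepsilon)B}=
\Bigl(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Bigr)\frac{\ln k}{\ln\min\{B,\ln k\}} ,
\]
and $\varepsilon$ was arbitrary.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:det-lb}]
Fix $\varepsilon\in(0,1)$. In this proof let
$R=\lfloor(1-\varepsilon)\min\{B,\gamma\ln k/\ell^2\}\rfloor$ and $\Lambda=\lceil R\ln R\rceil$. Note
that $R\to\infty$ and $R\le\min\{B,\ln k\}$. Define
\[
j_0=0,\qquad m_i=\lfloor\max\{B,j_{i-1}\}/R\rfloor,\qquad j_i=j_{i-1}+m_i ,
\]
and let $L$ be the first index with $j_L\ge RB$. Then $m_i\ge1$ and $m_{i+1}\le2m_i$.

\emph{The ratio.} Cut the staircase off in the first slot in which $u\le\max\{B,j\}/R$. Since
$u\le B$, this happens at the latest when $j=RB$. In every earlier slot, of stair $i$ say, we had
$u>m_i$. By Lemma~\ref{lem:stair}, the policy transmits at most
$u+y\le(1/R+1/\Lambda)\max\{B,j\}$ packets of the staircase, while $\OPT$ transmits at least
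$\max\{B,j\}$. Wait $kB$ slots and repeat. The argument does not require the online buffer to be
empty at the start, and leftover packets have been counted with their own staircase. So the ratio is
at least $(1/R+1/\Lambda)^{-1}=(1-o(1))R$.

\emph{The requirements.} It remains to check that $s_0\le k$. Write $f(x)=\ln(4\min\{x,\Lambda\})$,
so that $\ln s_0=\ln2+\sum_if(m_i)$. The stairs with $j_{i-1}<B$ have $m_i\ge B/(2R)$. There are at
most $2R$ of them, and they contribute $O(R\ln R)$.

For the other stairs put $x_i=j_{i-1}/R$. Then $m_i=\lfloor x_i\rfloor$, $x_{i+1}=x_i+m_i/R$, and
$[x_i,x_{i+1}]\subseteq[B/R,2B]$. For $x\in[x_i,x_{i+1}]$ we have $m_i\le x\le m_i+1+m_i/R\le3m_i$,
and hence $x/m_i\le1+1/R+3/x$. It follows that
\[
f(m_i)=\frac R{m_i}\int_{x_i}^{x_{i+1}}f(m_i)\,dx
\le R\int_{x_i}^{x_{i+1}}\frac{f(x)}x\Bigl(1+\frac1R+\frac3x\Bigr)dx .
\]
Sum over $i$. Since $B/R\ge1$ and $f(x)=O(\ln R)$, the terms $1/R$ and $3/x$ and the range $[B,2B]$
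contribute $O(R\ln R)$. Also, $f(x)\le\ln\min\{x,R\}+O(\ln\ln R)$. Therefore
\[
\ln s_0\le R\int_{B/R}^B\frac{\ln\min\{x,R\}}x\,dx+O(R\ln R\ln\ln R)
=R\,F(\ln B,\ln R)+O(R\ell\ln\ell).
\]
By~\eqref{eq:F}, $F(\ln B,\ln R)\le F(\ln B,\ell)\le\ell^2/\gamma$. So
$\ln s_0\le(1-\varepsilon+o(1))\ln k$, and $s_0\le k$ for large $B$ and $k$. Again $\varepsilon$ was
arbitrary.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rand-lb}]
Following Yao~\cite{Yao}, we give a random input that is hard for every deterministic policy. Let
$n=\min\{B,\lfloor c\ln k/\ell^4\rfloor\}$ for a small absolute constant $c>0$. We may assume that
$n\ge3$. In this proof put
\[
g=\lfloor B/n\rfloor,\qquad\varepsilon=1/\ln n,\qquad T=\lceil n\ln n\rceil,\qquad\Lambda=2n^3 .
\]
Let $n_0=0$, $n_1=1$, and $n_{j+1}=\min\{n,\lceil(1+\varepsilon)n_j\rceil\}$, and let $J$ be the
first index with $n_J=n$. Then $J\le n$ and $J=O(\ln^2n)$.

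\emph{The input.} There are $T$ consecutive rounds. In the first slot of round $i$, a burst of
$ng\le B$ packets arrives. It consists of the classes $J,J-1,\dots,1$, in this order. Class $j$ has
$(n_j-n_{j-1})g$ packets of requirement $s_j=\Lambda^{(T-i)J+j}$. Let $t_j\le ngs_j$ be the total
requirement of classes $1,\dots,j$, and let $t_0=0$. The round lasts $t_X$ slots, where
$X\in\{1,\dots,J\}$ is drawn independently for each round with $\Pr[X\ge j]=1/n_j$. The largest
requirement is $\Lambda^{TJ}=\exp(O(n\ln^4n))$, which is at most $k$ if $c$ is small enough.

\emph{The offline gain.} An offline algorithm can accept exactly the classes $X,\dots,1$ and finish
them in FIFO order within the round. Every integer $v\in(n_{j-1},n_j]$ satisfies
$n_j\le(1+\varepsilon)v$. So the expected gain per round is
\[
g\sum_{j=1}^J\frac{n_j-n_{j-1}}{n_j}\ \ge\ \frac g{1+\varepsilon}\sum_{v=1}^n\frac1v\ \ge\
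\frac{g\ln n}{1+\varepsilon}.
\]

\emph{The online gain.} Fix a deterministic FIFO policy, a round, and the history before this round.
Call slots $t_{j-1}+1,\dots,t_j$ of the round its $j$-th \emph{part}. A cycle in part $j$ is
\emph{useful} if it goes to an unready packet from classes $1,\dots,j$ of this round. All other
packets released so far have requirement at least $\Lambda s_j$. So the cycles of part $j$ that are
not useful earn at most $t_j/(\Lambda s_j-1)\le g/n^2$, and at most $g/n$ over all parts.

Let $j^*$ be the part that contains the first useful cycle when $X=J$. Until the round ends, the
policy behaves exactly as it does for $X=J$. Hence there is no useful cycle unless $j^*$ exists and
$X\ge j^*$. At the first useful cycle, every packet of a class above $j^*$ is ready or has been
dropped, because it arrived before the packet being processed. All useful cycles therefore go to the
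$n_{j^*}g$ packets of classes $1,\dots,j^*$. Their expected credit is at most
$n_{j^*}g\Pr[X\ge j^*]=g$.

Every packet that the policy ever transmits has either become ready by the end of round $T$ or is
stored at that time. Since $B\le2ng$, the expected online gain is at most
$Tg(1+1/n)+B\le Tg(1+3\varepsilon)$.

This bound holds for any initial contents of the online buffer, if we give no credit for those
packets and do not count them. So we may concatenate arbitrarily many independent copies of the
input, which makes the additive constant irrelevant. Averaging over the random choices of a
randomized policy, we find that its ratio is at least
\[
\frac{\ln n}{(1+\varepsilon)(1+3\varepsilon)}=\ln n-O(1)=\min\{\ln B,\ \ell-4\ln\ell\}-O(1).
\]
\qed
\end{proof}

\end{document}
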